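\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\It}{I_{[t_0,T]}}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for\\ Diffusion-Based Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MINDE-C estimator measures mutual information by comparing two learned score functions. Foresti et al.\ recently bounded its error, but their argument rests on a generalization theorem for score networks and on a Girsanov-type identity. We prove the bound from first principles in about a page. The statistical step compares the trained network with a second network of the same class and uses only $e^u\le 1+u+u^2$ and Markov's inequality. The information-theoretic step is one application of the chain rule. The resulting bound has explicit constants, removes a factor $\varepsilon^{-2}$, and needs no Lipschitz assumption on the scores.
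\end{abstract}

\section{Introduction}

Mutual information (MI) is a basic measure of dependence, and it is hard to estimate from samples in high dimensions. Diffusion-based estimators such as MINDE~\cite{minde} turn this task into score learning. This paper gives an elementary account of how many samples the conditional variant, MINDE-C, needs.

\subsection{Background and Motivation}

The main theoretical result in the benchmarking study of Foresti et al.~\cite[Proposition V.4]{foresti} is a finite-sample error bound for MINDE-C. Its derivation delegates the two substantial steps. The score error is controlled by a theorem of Zhu, Locatello and Cevher~\cite[Theorem 3]{zhu}, carried over to networks with conditioning inputs. The link between scores and MI is taken from~\cite{minde}. We replace both ingredients by short direct computations.

\subsection{Our Contributions}

\paragraph{A self-contained proof}
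We never evaluate the empirical loss at the true score. Comparing two \emph{networks} reduces the variance estimate to factoring a difference of squares. No regularity estimate for the score, truncation, symmetrization, uniform concentration theorem or stochastic calculus is needed.

\paragraph{A stronger statement}
The estimation term loses its factor $\varepsilon^{-2}$, and the Lipschitz assumption disappears. The second point matters, because that assumption, read globally, cannot hold for bounded data.

\paragraph{An explicit constant}
We identify how the hidden constant depends on the network class, and we show that such a dependence is necessary.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Main Takeaway.} Training MINDE-C is least-squares regression. Its error bound follows from one projection identity, one exponential moment and one derivative.}}
\medskip

Section~\ref{sec:background} fixes notation and reviews earlier arguments. Section~\ref{sec:approach} states the two lemmas and the theorem, Section~\ref{sec:discussion} examines the hypotheses, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

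\section{Background}
\label{sec:background}

\subsection{Theory}

\textbf{Diffusion.} Write $|\cdot|$ for the Euclidean norm. Let $W=(X,Y)$ take values in $\mathbb{R}^{d_X}\times\mathbb{R}^{d_Y}$, with $|W|\le C_d$ almost surely, and let $Z\sim\mathcal{N}(0,\mathrm{I}_{d_X})$ be independent of $W$. Fix $0<t_0<T$ and set
\[
\tau=T-t_0,\qquad \alpha_t=e^{-t/2},\qquad h_t=1-e^{-t},\qquad X_t=\alpha_tX+\sqrt{h_t}\,Z,\qquad \kappa_t=-Z/\sqrt{h_t}.
\]

\textbf{Scores as projections.} Let $\varphi_t$ be the $\mathcal{N}(0,h_t\mathrm{I}_{d_X})$ density. The conditional and marginal densities of $X_t$ are
\[
p_t(x\mid y)=\E[\varphi_t(x-\alpha_tX)\mid Y=y],\qquad p_t(x)=\E\,\varphi_t(x-\alpha_tX).
\]
Their scores are $s_c=\nabla_x\log p_t(x\mid y)$ and $s_u=\nabla_x\log p_t(x)$. Since $\nabla\varphi_t(v)=-v\varphi_t(v)/h_t$, Bayes' rule gives the denoising identity~\cite{vincent}:
\begin{equation}\label{eq:proj}
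s_c(X_t,t,Y)=\E[\kappa_t\mid X_t,Y],\qquad s_u(X_t,t)=\E[\kappa_t\mid X_t].
\end{equation}

\subsection{The Mutual Information Estimator}

\textbf{Training.} A single network $s(x,t,y,c)$ models both scores. Its target $s^*$ is given by $s^*(x,t,y,1)=s_c(x,t,y)$ and $s^*(x,t,0,0)=s_u(x,t)$. For a data point $w=(a,b)$ with $|w|\le C_d$, define the $L^2$ seminorms
\[
\|f\|_w^2=\frac12\sum_{c\in\{0,1\}}\int_{t_0}^T\E_Z\big|f(\alpha_ta+\sqrt{h_t}Z,\,t,\,cb,\,c)\big|^2\dd t,\qquad \|f\|^2=\E\|f\|_W^2 .
\]
We use the same notation when $\kappa_t$ is subtracted inside the integrand. Given i.i.d.\ copies $W_1,\dots,W_n$ of $W$, the loss, the empirical loss and the score error are
\[
\ell_w(s)=\|s-\kappa\|_w^2,\qquad L_n(s)=\frac1n\sum_{i=1}^n\ell_{W_i}(s),\qquad r(s)=\|s-s^*\|^2 .
\]
The objective in~\cite{foresti} is $L_n/\tau$. By \eqref{eq:proj} and Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
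\E\,\ell_W(s)=r(s)+\|s^*-\kappa\|^2 .
\end{equation}
The natural scale of the loss is $A=d_X(T-\log t_0)+C_d^2\,\tau$. Indeed, $h_t\le1$ and $e^{t_0}-1\ge t_0$ give
\begin{equation}\label{eq:kappa}
d_X\tau\le\|\kappa\|_w^2=d_X\int_{t_0}^T\frac{\mathrm{d}t}{h_t}=d_X\log\frac{e^T-1}{e^{t_0}-1}\le d_X(T-\log t_0)\le A .
\end{equation}

\textbf{Network class.} Let $\cS$ be a class of ReLU networks of depth $L$ and width $m$, chosen independently of the sample. If it depends on a random initialization, we condition on that initialization. Three numbers describe the class.
\begin{itemize}
\item \emph{Accuracy $\varepsilon\in(0,1)$}: some $\bar s\in\cS$ has $r(\bar s)\le d_X\tau\varepsilon^2$. In~\cite[Theorem V.2]{foresti}, $\varepsilon$ denotes the sup-norm approximation error of the class, which implies this inequality.
\item \emph{Covering number $N$}: the least number of functions $s_1,\dots,s_N$ (the \emph{centers}) such that each $s\in\cS$ has $\sup_w\|s-s_j\|_w\le\sqrt A/n$ for some $j$. By \eqref{eq:kappa}, $N$ is at most the sup-norm covering number $\mathcal{N}_c(1/n,\cS)$. We take $N<\infty$, since otherwise the sample bounds below are trivial.
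\item \emph{Output size} $K=\sup_{s\in\cS}\sup_w\|s\|_w/\sqrt A$. This is automatically finite, because $N<\infty$ and each network grows at most linearly.
\end{itemize}

\textbf{Estimate.} Let $\hat s$ minimize $L_n$ over $\cS$. Denote its two branches by $\hat s_c$ and $\hat s_u$, and their errors by $e_c=\hat s_c-s_c$ and $e_u=\hat s_u-s_u$. With all functions evaluated at $(X_t,t,Y)$, put
\[
\hat I=\frac12\int_{t_0}^T\E|\hat s_c-\hat s_u|^2\dd t,\qquad
\It=\frac12\int_{t_0}^T\E|s_c-s_u|^2\dd t,\qquad
\Delta=\frac12\int_{t_0}^T\E|e_c-e_u|^2\dd t .
\]

\subsection{Existing Bounds}

\textbf{The bound for MINDE-C.} Define
\[
B_n=\frac{A}{n\varepsilon^2}\log\frac{\mathcal{N}_c(1/n,\cS)}{\delta}+\frac{\tau}{n}+d_X\tau\varepsilon^2 .
\]
Proposition V.4 of~\cite{foresti} assumes in addition that the scores are $1$-Lipschitz and that the initialization is Gaussian. It asserts that, with probability at least $1-2\delta-2Le^{-\Omega(m)}$,
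\begin{equation}\label{eq:source}
|\hat I-\It|\le\Delta+2\sqrt{\It\Delta},\qquad \Delta\lesssim2B_n,\qquad |\hat I-\It|\lesssim2B_n+2\sqrt{2\,\MI(X;Y)B_n}.
\end{equation}
The symbol $\lesssim$ is inherited from~\cite{zhu}, where it is defined to hide a constant independent of $n$.

\textbf{Score estimation.} The theorem of~\cite{zhu} behind \eqref{eq:source} extends the analysis of Chen et al.~\cite{chen}. That analysis combines a risk decomposition with a tuning parameter, a uniform Bernstein-type inequality, and a network construction for Lipschitz functions. Sharper oracle inequalities for score matching are also known. Yakovlev and Puchkin~\cite{yakovlev} found a gap in the variance bound of Oko et al.~\cite{oko} and proved a Bernstein condition for losses centered at the true score. St\'ephanovitch, Aamari and Levrard~\cite[Proposition 12]{stephanovitch} give another repair through Bernstein-type concentration. Xu et al.~\cite[Lemma 3.6]{xu} treat conditional and marginal scores in expectation, for clipped networks and densities bounded above and below.

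\textbf{Classical tools.} Neither the $1/n$ rate nor the tools used here are new. Bounding a variance by an excess risk and taking a union bound is the classical method for bounded least squares~\cite{barron}. Comparison with a member of the class is standard in agnostic learning~\cite{lee}. Lemma~\ref{lem:info} below is a form of the de Bruijn and I-MMSE identities~\cite{guo}, and we prove it by differentiating along the channel output, as Han and Song do~\cite{han}. Our contribution is to arrange these tools so that \eqref{eq:proj} is the only property of the true score that the statistical step uses.

\section{Proposed Approach}
\label{sec:approach}

The first ingredient controls the score error. The losses of two networks differ by at most a constant times their distance, and that distance is at most the sum of their distances to $s^*$. The variance of the loss difference is therefore bounded by the score errors themselves.

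\begin{lemma}[Score error]\label{lem:score}
Fix $\bar s\in\cS$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\hat s$ of $L_n$ over $\cS$ satisfies
\[
r(\hat s)\le3\,r(\bar s)+\frac{(K+2)^2A}{n}\Big(32\log\frac N\delta+3\Big).
\]
\end{lemma}

The second ingredient identifies the quantity being estimated. With $(X,Z)$ held fixed, $X_t$ moves at velocity $-\frac12(X_t+\kappa_t)$, so \eqref{eq:proj} also computes the derivative of $\MI(X_t;Y)$.

\begin{lemma}[Information identity]\label{lem:info}
$\It=\MI(X_{t_0};Y)-\MI(X_T;Y)\le\MI(X;Y)$.
\end{lemma}

The Cauchy--Schwarz inequality joins the two.

\begin{theorem}[Sample complexity of MINDE-C]\label{thm:main}
Let $|(X,Y)|\le C_d$ almost surely, let $\cS$ have accuracy $\varepsilon$, and let $\hat s$ minimize $L_n$ over $\cS$. Then $|\hat I-\It|\le\Delta+2\sqrt{\It\Delta}$. For each $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
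\begin{equation}\label{eq:main}
\Delta\le6\,d_X\tau\varepsilon^2+73\,(K+2)^2\,\frac An\log\frac N\delta .
\end{equation}
On the same event, with $\gamma=\max\{3,\,37(K+2)^2\varepsilon^2\}$,
\begin{equation}\label{eq:final}
\Delta\le2\gamma B_n,\qquad |\hat I-\It|\le2\gamma B_n+2\sqrt{2\gamma\,\MI(X;Y)B_n}.
\end{equation}
\end{theorem}

The constant satisfies $\gamma\le37(K+2)^2$, a bound that does not involve $n$, $\delta$, $\varepsilon$ or the law of the data. It is bounded by an absolute constant whenever $K\le1/\varepsilon$. Since \eqref{eq:source} claims nothing for $\delta\ge\frac12$, Theorem~\ref{thm:main} gives all three of its inequalities for every realization of the class.

It remains to see that the constant can be taken non-random. If the weights are unrestricted, then $B_n=\infty$. If they range over a fixed bounded set, then $K$ is already non-random. If they range over a neighborhood of the initialization, we recover the term $Le^{-\Omega(m)}$ in the failure probability.

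\begin{corollary}[Gaussian initialization]\label{cor:init}
In Theorem~\ref{thm:main}, suppose that the parameters of the networks in $\cS$ lie within distance $\rho$ of an initialization with zero biases and with i.i.d.\ centered Gaussian entries in each weight matrix. With probability at least $1-\delta-Le^{-m/2}$, \eqref{eq:final} holds with $\gamma$ replaced by a non-random constant. This constant depends only on the architecture, the initialization variances, $\rho$ and $T$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\textbf{The Lipschitz assumption.} Theorem~\ref{thm:main} covers every bounded law. Dropping the Lipschitz assumption is in fact needed to give the statement content.

\begin{example}[Bounded data have no globally $1$-Lipschitz score]
By \eqref{eq:proj}, $s_u(x,t)+x/h_t=(\alpha_t/h_t)\,\E[X\mid X_t=x]$, whose norm is at most $\alpha_tC_d/h_t$. Hence $|s_u(x,t)-s_u(0,t)|/|x|\to1/h_t>1$ as $|x|\to\infty$.
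\end{example}

Read literally, the hypotheses of \eqref{eq:source} are thus never met. Our proof makes no use of this observation, and it applies under any weaker reading of the assumption.

\textbf{Attainable accuracy.} Smoothness is not needed to reach a given $\varepsilon$ either. For a bounded nonconstant activation, networks with one hidden layer and biases are dense in $L^2(\mu)$ for every finite measure $\mu$ on Euclidean space~\cite[Theorem 1]{hornik}. The activation $\mathrm{ReLU}(v)-\mathrm{ReLU}(v-1)$ qualifies, further layers can copy their input, and $\|s^*\|\le\|\kappa\|<\infty$ by \eqref{eq:proj}. So every $\varepsilon$ is attained at any depth $L\ge2$ once the width and the weight range are large enough. Neither \eqref{eq:source} nor Theorem~\ref{thm:main} quantifies the required size.

\textbf{Dependence on the class.} If all networks obey $|s|^2\le M^2(|x|^2+|y|^2+d_X/h_t)$, then \eqref{eq:kappa} gives $K\le\sqrt2M$, whatever the dimensions and the time window. For general classes, $K$ cannot be removed from the bound.

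\begin{example}[A rare label]
Let $d_X=d_Y=C_d=1$, $X=0$ and $Y\sim\mathrm{Bernoulli}(1/(2n))$. Both scores equal $-x/h_t$, so $\It=0$. Take a network $\bar s(x,t)$ of accuracy $\varepsilon$ and let $\cS=\{\bar s,\ \bar s+My\}$. With probability at least $\frac12$, all sampled labels vanish, and then $\hat s=\bar s+My$ minimizes $L_n$. For this minimizer,
\[
\hat I=\Delta=\frac{\tau M^2}{4n}\sim\frac{K^2A}{2n}\qquad\text{as }M\to\infty,
\]
while $B_n$ stays bounded. The factor $K^2A/n$ in \eqref{eq:main} therefore has the right order.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The error bound for MINDE-C follows from the fact that scores are conditional expectations, together with elementary least-squares reasoning. The direct argument also gives a sharper bound under fewer assumptions. Like the original result, it concerns an exact empirical minimizer and exact expectations in $\hat I$, and it does not control the truncation bias $\MI(X;Y)-\It$.

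\appendix[Complete Proofs]

\subsection{Proof of Lemma~\ref{lem:score}}

Put $R=(K+2)\sqrt A$ and fix a minimal cover. Each center lies within $\sqrt A/n$ of a member of $\cS$. By \eqref{eq:kappa}, we thus have $\|s-\kappa\|_w\le R$ whenever $s$ is a center or a member of $\cS$. For any two such functions, factoring a difference of squares gives
\begin{equation}\label{eq:lip}
|\ell_w(s)-\ell_w(s')|\le2R\,\|s-s'\|_w .
\end{equation}

Fix a center $s$ and let $g=\ell_W(\bar s)-\ell_W(s)$, so that $|g|\le R^2$. By \eqref{eq:pyth}, \eqref{eq:lip} and the triangle inequality,
\[
\E g=r(\bar s)-r(s),\qquad \E g^2\le4R^2\|s-\bar s\|^2\le8R^2\big(r(s)+r(\bar s)\big).
\]
Take $\lambda=1/(16R^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{\lambda g}\le1+\lambda\big(r(\bar s)-r(s)\big)+\tfrac\lambda2\big(r(s)+r(\bar s)\big)\le\exp\Big(\tfrac\lambda2\big(3r(\bar s)-r(s)\big)\Big).
\]
Apply Markov's inequality to $\exp\big(n\lambda(L_n(\bar s)-L_n(s))\big)$, a product of $n$ independent copies of $e^{\lambda g}$. Outside an event of probability at most $\delta/N$, we obtain
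\begin{equation}\label{eq:center}
r(s)-2L_n(s)\le3r(\bar s)-2L_n(\bar s)+\frac{32R^2}{n}\log\frac N\delta .
\end{equation}

With probability at least $1-\delta$, \eqref{eq:center} holds for all $N$ centers, and in particular for one that covers $\hat s$. By \eqref{eq:lip}, replacing that center by $\hat s$ changes every $\ell_w$ by at most $2R\sqrt A/n\le R^2/n$. By \eqref{eq:pyth}, the left side of \eqref{eq:center} then changes by at most $3R^2/n$. The lemma follows from $L_n(\hat s)\le L_n(\bar s)$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Let $F(t)=\MI(X_t;Y)=\E[\log p_t(X_t\mid Y)-\log p_t(X_t)]$. We differentiate with $(X,Y,Z)$ fixed, using
\[
\dot X_t=-\frac{\alpha_t}{2}X+\frac{1-h_t}{2\sqrt{h_t}}Z=-\frac12(X_t+\kappa_t).
\]
Both densities are mixtures of $\varphi_t(x-\alpha_ta)$ over $|a|\le C_d$. Their logarithms, and the first derivatives of these in $t$ and $x$, are therefore $O(1+|x|^2)$ uniformly in $y$ and $t\in[t_0,T]$. As $|X_t|+|\dot X_t|=O(1+|Z|)$, we may differentiate under the expectation.

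The terms $(\partial_t\log p_t)(X_t\mid Y)$ and $(\partial_t\log p_t)(X_t)$ have mean zero, because densities integrate to one. The chain rule leaves
\[
F'(t)=-\tfrac12\E\langle s_c-s_u,\,X_t+\kappa_t\rangle=-\tfrac12\E\langle s_c-s_u,\,X_t+s_c\rangle=-\tfrac12\E|s_c-s_u|^2 .
\]
The second equality is \eqref{eq:proj}. For the third, \eqref{eq:proj} gives $\E[s_c-s_u\mid X_t]=0$, so $s_c-s_u$ is orthogonal to $X_t+s_u$. Integration yields $\It=F(t_0)-F(T)$. Finally, $F(T)\ge0$, and $F(t_0)\le\MI(X;Y)$ by data processing along $Y\to X\to X_{t_0}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Expanding the square in $\hat I$ gives
\[
\hat I-\It=\Delta+\int_{t_0}^T\E\langle s_c-s_u,\,e_c-e_u\rangle\dd t .
\]
As in~\cite{foresti}, Cauchy--Schwarz bounds the integral in absolute value by $2\sqrt{\It\Delta}$, which is the first claim. Next, $|e_c-e_u|^2\le2|e_c|^2+2|e_u|^2$ gives $\Delta\le2r(\hat s)$. Lemma~\ref{lem:score} with $r(\bar s)\le d_X\tau\varepsilon^2$ now yields \eqref{eq:main}, because $6\le9\log2\le9\log(N/\delta)$. Comparing \eqref{eq:main} with $B_n$ term by term gives $\Delta\le2\gamma B_n$. Substituting this and Lemma~\ref{lem:info} into the first claim completes \eqref{eq:final}. \qed

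\subsection{Proof of Corollary~\ref{cor:init}}

A $p\times q$ matrix with i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries has operator norm above $\sigma(\sqrt p+\sqrt q+u)$ with probability at most $e^{-u^2/2}$~\cite[Theorem II.13]{davidson}. Apply this with $u=\sqrt m$ to the $L$ initial matrices. Outside an event of probability at most $Le^{-m/2}$, every $s\in\cS$ then satisfies $|s(v)|\le M(1+|v|)$ for all inputs $v$. Here $M$ depends only on the architecture, the variances and $\rho$. By \eqref{eq:kappa},
\[
\|s\|_w^2\le2M^2\tau\,(2+T^2+C_d^2+d_X)\le2M^2(3+T^2)A,
\]
so $K\le M\sqrt{6+2T^2}$. Now apply Theorem~\ref{thm:main} conditionally on the initialization and use $\gamma\le37(K+2)^2$. \qed

\end{document}
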